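# Multiattractiveness in Symmetric Copositive Threshold-Linear Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

A recurrent network can select among alternatives when a single input is compatible with several separate stable responses. Hahnloser, Seung, and Slotine (2003) determined when this is possible for threshold-linear networks with symmetric weights $W$ and strictly copositive $I-W$. Some input has a disconnected set of stable steady states exactly when there is a forbidden set of neurons, and exactly when $I-W$ is not positive semidefinite. Their proof traps trajectories on the two sides of a hyperplane and then rules out connections between the limits.

We show, under the same assumptions, that two attractors can simply be written down. They are the positive and negative parts of an unstable eigenvector of a smallest forbidden set. Both are asymptotically stable for one explicit input, and they have no active neuron in common. The converse follows from one differential inequality. That inequality also gives an elementary proof that in these networks every trajectory with a nonnegative initial condition converges to a single point.

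## 1 Introduction

The recurrent connections of a network restrict which groups of neurons can be active together. Hahnloser, Seung, and Slotine (2003), hereafter HSS, turned this observation into a theory of symmetric threshold-linear networks, building on earlier work (Hahnloser, Sarpeshkar, Mahowald, Douglas, & Seung, 2000; Hahnloser & Seung, 2001). Their main result concerns networks for which $I-W$ is strictly copositive. Such a network has a forbidden set if and only if some input produces a disconnected set of stable steady states, and both properties hold if and only if $I-W$ is not positive semidefinite.

The hard part is to produce the input. HSS use eigenvalue interlacing to find a subnetwork with one unstable direction, minimize an energy function over a hyperplane, and start a trajectory on each side. They estimate the inhibition needed to confine these trajectories, apply their convergence theorem, and exclude two kinds of curves that could join the limits. They also rely on a correspondence between stable steady states and local minima of the energy, which they state without proof. We know of no earlier proof by a different route.

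Here we replace this argument by a formula. Splitting a vector into its positive and negative parts is a classical way to obtain two solutions of a linear complementarity problem (Cottle, Pang, & Stone, 1992, section 3.3). In general it says nothing about their stability. Our observation is that if the vector is an unstable eigenvector of a *smallest* forbidden set, copositivity makes both solutions asymptotically stable. They are then isolated, and disconnectedness is immediate.

We prove all three principal theorems of HSS and keep their numbering. The first concerns convergence, the second is the main result, and the third describes the permitted sets. No result of HSS is assumed. The proof of the second theorem uses only section 2, so a reader interested in that theorem alone can skip section 3.

## 2 Network Equations and Their Steady States

We consider $N$ neurons with a symmetric weight matrix $W$, a constant input $b\in\mathbb R^N$, and dynamics

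$$\dot x+x=[Wx+b]^+, \tag{2.1}$$

where $[u]^+=\max\{u,0\}$ acts componentwise. The vector field is globally Lipschitz, and $\dot x\ge -x$, so the nonnegative orthant is invariant. As in HSS, initial conditions are always nonnegative. We write

$$A=I-W,\qquad Q(u)=u^TAu,$$

and $|u|$ for the Euclidean norm. The *support* of a vector is the set of indices of its nonzero components. The principal submatrix of $A$ on a set $\Sigma$ is denoted by $A^\Sigma$.

Equation 2.1 is equivalent to $\dot x_i=-\min\{x_i,(Ax-b)_i\}$. Hence $z$ is a steady state if and only if

$$z\ge0,\qquad Az-b\ge0,\qquad z^T(Az-b)=0. \tag{2.2}$$

Stability is meant in the sense of Lyapunov. A stable steady state is asymptotically stable if it also attracts all nearby states.

**Definition 1.** *A steady state $z$ is strict if $(Az-b)_i>0$ whenever $z_i=0$.*

Near a strict steady state with support $\Sigma$, no neuron crosses its threshold. The deviation $d=x-z$ therefore obeys the linear equations

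$$\dot d_i=-(Ad)_i\quad(i\in\Sigma),\qquad \dot d_i=-d_i\quad(i\notin\Sigma). \tag{2.3}$$

This system is block triangular, with diagonal blocks $-A^\Sigma$ and $-I$. Thus $z$ is asymptotically stable if $A^\Sigma$ is positive definite, and unstable if $A^\Sigma$ has a negative eigenvalue. This linearization is standard (see, e.g., Curto, Degeratu, & Itskov, 2012, proposition 2.1).

For steady states that need not be strict, we use the following inequality.

**Lemma 1.** *Let $z$ be a steady state, let $x$ be a trajectory with the same input, and put $d=x-z$. Then $E(d)=\frac12\left(|d|^2+Q(d)\right)$ satisfies $\dot E\le -Q(d)$.*

**Proof.** Each component of $d+\dot d=[Wx+b]^+-[Wz+b]^+$ lies between $0$ and the corresponding component of $Wd$. Therefore

$$0\ge(d+\dot d)^T(d+\dot d-Wd)=(d+\dot d)^T(\dot d+Ad)=\dot E+Q(d)+|\dot d|^2.\qquad\square$$

Inequalities of this kind are familiar for projected gradient flows (Antipin, 1994; Xia & Wang, 2000; Thieu, 2026). For positive semidefinite $A$, the nonexpansiveness of equation 2.1 in a different weighted norm was shown by Centorrino, Gokhale, Davydov, Russo, and Bullo (2023).

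## 3 Convergence to a Single Equilibrium

Following HSS, we use the word *copositive* in its strict sense.

**Definition 2.** *The matrix $A$ is copositive if $Q(u)>0$ for every nonzero $u\ge0$.*

We need three facts about the energy function of HSS, $L(x)=\frac12Q(x)-b^Tx$. The third is well known in quadratic programming (Luo & Tseng, 1992).

**Lemma 2.** *(a) Along trajectories, $\dot L\le-|\dot x|^2$. (b) If $z$ is a steady state and $s=Az-b$, then for all $x$,*

$$L(x)-L(z)=s^Tx+\tfrac12Q(x-z). \tag{3.1}$$

*(c) For each input, $L$ takes only finitely many values on the steady states.*

**Proof.** (a) Put $g=Ax-b$. Because $x_i\ge0$, we have $g_i\min\{x_i,g_i\}\ge(\min\{x_i,g_i\})^2$. Now sum over $i$.

(b) Expand $L$ about $z$ and use $s^Tz=0$.

(c) If $z$ and $z'$ are steady states with the same support, then $s^Tz'=0$, so $L(z')-L(z)=\frac12Q(z'-z)$. The right side is unchanged when $z$ and $z'$ are exchanged, so $L(z')=L(z)$. There are finitely many supports. $\square$

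**Theorem 1.** *For symmetric $W$, the following are equivalent:*

1. *Whenever a principal submatrix of $A$ has an eigenvector with all components positive, the corresponding eigenvalue is positive.*
2. *$A$ is copositive.*
3. *For every input, every trajectory with a nonnegative initial condition converges to a steady state.*

**Proof.**

- *Statements 1 and 2 are equivalent.* This is the usual argument (HSS; Kaplan, 2000). A positive eigenvector of $A^\Sigma$ with eigenvalue $\lambda$, extended by zeros, is a vector $v\ge0$ with $Q(v)=\lambda|v|^2$. So statement 2 implies statement 1. Conversely, let $v$ minimize $Q$ over nonnegative unit vectors, and let $\Sigma$ be its support. By the Lagrange condition, $v$ restricts to a positive eigenvector of $A^\Sigma$ with eigenvalue $Q(v)$. Statement 1 makes this minimum positive.

- *Statement 3 implies statement 2.* Suppose that $v\ge0$ is nonzero and $Q(v)\le0$. With input $b=v$, we have $L(\tau v)\to-\infty$ as $\tau\to\infty$. By lemma 2c, we can start a trajectory with lower energy than any steady state. By lemma 2a, it cannot converge to one.

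- *Statement 2 implies statement 3.* Copositivity gives $Q(x)\ge c|x|^2$ on the orthant for some $c>0$. By lemma 2a, the trajectory is bounded and $\int_0^\infty|\dot x|^2dt<\infty$. So there are times $t_k\to\infty$ at which $\dot x(t_k)\to0$ and $x(t_k)$ converges to a point $z$. This point is a steady state, and $L(x(t))\ge L(z)$ for all $t$.

  Put $s=Az-b$ and $d=x-z$. Along the trajectory, equation 3.1 gives $Q(d)+2s^Tx\ge0$. Since also $s^Tx\ge0$,
  $$V(x):=E(d)+2s^Tx\ \ge\ \tfrac12|d|^2 .$$
  If $s_i>0$, then $z_i=0$, and so $\dot x_i=-x_i$ whenever $x$ is near $z$. Hence there is an $r>0$ such that, while $|d|\le r$, lemma 1 gives
  $$\dot V\le-Q(d)-2s^Tx\le0 .$$
  Let $0<\epsilon<r$. Because $V(z)=0$, we can choose $k$ with $V(x(t_k))<\epsilon^2/2$. Then $|d(t_k)|<\epsilon$, and $|d|$ can never afterward reach $\epsilon$, since $V$ would have to increase first. Thus $x(t)\to z$. $\square$

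The decrease of $L$, which is the argument of HSS, shows by itself only that a trajectory approaches the *set* of steady states. The function $V$ supplies the step from a set to a point, which matters when steady states form a continuum. For related networks this step has been made with a Łojasiewicz inequality (Forti, Nistri, & Quincampoix, 2006). For projected flows on general polyhedra, Thieu (2026) proves approach to one connected component of the steady states. We have borrowed the idea of centering a second Lyapunov function at a limit point from the study of the selection equation in population genetics (Losert & Akin, 1983).

## 4 Forbidden Sets and Multiple Attractors

We now turn to the main result, beginning with the notions introduced by HSS.

**Definition 3.** *A set of neurons is permitted if, for some input, it is the support of a stable steady state. Otherwise it is forbidden.*

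**Definition 4.** *A network is conditionally multiattractive if, for some input, its stable steady states form a disconnected set.*

Statements 1 to 3 below make up the theorem of HSS. Statement 4 is a sharper conclusion that comes with our proof.

**Theorem 2.** *Let $A=I-W$ be symmetric and copositive. The following are equivalent:*

1. *$A$ is not positive semidefinite.*
2. *Some set of neurons is forbidden.*
3. *The network is conditionally multiattractive.*
4. *For some input, there are two asymptotically stable steady states with nonempty, disjoint supports.*

**Proof.**

- *Statement 1 implies statement 2.* A steady state with all neurons active is strict. By equation 2.3, it is unstable, so the set of all neurons is forbidden.

- *Each of statements 2 and 3 implies statement 1.* Suppose that $A$ is positive semidefinite. Then $\sqrt E$ is a norm, and by lemma 1 the distance to a steady state in this norm never increases. So every steady state is stable. Every $z\ge0$ is a steady state for the input $b=Az$, so no set is forbidden. For any input, equation 2.2 describes the steady states by the convex constraints $z\ge0$, $Az\ge b$, and $Q(z)-b^Tz\le0$. They therefore form a connected set.

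- *Statement 1 implies statement 4.* Let $\Sigma$ be a smallest set that supports a vector with $Q<0$. Let $v$ be an eigenvector of $A^\Sigma$ with eigenvalue $\lambda<0$, extended by zeros. Then $Q(v)<0$, so by minimality the support of $v$ is all of $\Sigma$. Put
  $$p=[v]^+,\qquad q=[-v]^+ .$$
  Their supports $\Sigma_+$ and $\Sigma_-$ partition $\Sigma$, and by copositivity neither is empty. Choose the input
  $$b_i=\begin{cases}\min\{(Ap)_i,(Aq)_i\}, & i\in\Sigma,\\ \min\{(Ap)_i,(Aq)_i\}-1, & i\notin\Sigma.\end{cases}\tag{4.1}$$
  On $\Sigma$ we have $Ap-Aq=\lambda v$, and hence $Ap-b=|\lambda|q$ and $Aq-b=|\lambda|p$ there. Outside $\Sigma$, all components of $Ap-b$ and $Aq-b$ are at least 1. So $p$ and $q$ are strict steady states.

  By equation 2.3, it remains to show that $A^{\Sigma_+}$ and $A^{\Sigma_-}$ are positive definite. Suppose that $w\ne0$ vanishes outside $\Sigma_+$ and that $Q(w)\le0$. Changing the sign of $w$ if necessary, assume that $v^TAw\le0$. By copositivity, some component $w_i$ is negative. For $t=-v_i/w_i>0$, the vector $v+tw$ vanishes outside $\Sigma\setminus\{i\}$, and yet
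  $$Q(v+tw)=Q(v)+2t\,v^TAw+t^2Q(w)<0 .$$
  This contradicts the minimality of $\Sigma$. The same argument with $-v$ in place of $v$ applies to $\Sigma_-$.

- *Statement 4 implies statement 3.* An asymptotically stable steady state is isolated among the steady states. A set containing an isolated point and at least one other point is disconnected. $\square$

The construction has a simple interpretation. The unstable mode divides the neurons of $\Sigma$ into two competing groups. Each group is stable on its own, and when active, it holds the other below threshold by a margin proportional to $|\lambda|$. The device of moving along a line until a coordinate vanishes is familiar from the theory of copositive matrices (see, e.g., Cottle, Habetler, & Lemke, 1970).

The last theorem identifies the permitted sets (compare Curto et al., 2012, theorem 1.2). In particular, it confirms that the set $\Sigma$ used above is a smallest forbidden set.

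**Theorem 3.** *Let $A$ be symmetric and copositive. A set $\Sigma$ is permitted if and only if $A^\Sigma$ is positive semidefinite. Consequently, permitted sets are closed under taking subsets, and forbidden sets under taking supersets.*

**Proof.** Suppose that $A^\Sigma$ is positive semidefinite. Let $z$ be the indicator vector of $\Sigma$, and put $b_i=(Az)_i-(1-z_i)$. Then $z$ is a strict steady state. In equation 2.3, the components outside $\Sigma$ decay like $e^{-t}$, and $\|e^{-tA^\Sigma}\|\le1$. Variation of constants gives $|d(t)|\le C|d(0)|$ for a constant $C$, so $z$ is stable.

Conversely, suppose that $u$ vanishes outside $\Sigma$ and $Q(u)<0$. Let $z$ be any steady state with support $\Sigma$. For small $\epsilon>0$, we have $z+\epsilon u\ge0$, and equation 3.1 gives $L(z+\epsilon u)<L(z)$. By theorem 1 and lemma 2, the trajectory from $z+\epsilon u$ converges to a steady state with energy at most $L(z)-\delta$, where $\delta>0$ does not depend on $\epsilon$. It therefore leaves a fixed ball around $z$, and $z$ is unstable.

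The final assertion holds because principal submatrices inherit positive semidefiniteness. $\square$

## 5 An Example: Bistability on a Ring

For the 10-neuron ring studied by HSS, the construction can be carried out by hand. The entry $A_{ij}$ is $1.55$ on the diagonal, $-0.55$ for first neighbors, $-0.45$ for second neighbors, and $0.55$ otherwise. All principal submatrices of size at most three are positive definite, by strict diagonal dominance. On $\Sigma=\{1,2,6,7\}$, the vector $(1,1,-1,-1)$ is an eigenvector with $\lambda=-0.1$, so $\Sigma$ has the smallest possible size.

Thus $p$ and $q$ are the indicator vectors of $\{1,2\}$ and $\{6,7\}$, and equation 4.1 gives

$$b=(1,\,1,\,-2,\,-0.9,\,-2,\,1,\,1,\,-2,\,-0.9,\,-2).$$

Direct calculation yields $Ap-b=(0,0,1,1,3.1,0.1,0.1,3.1,1,1)$, and $Aq-b$ is the same vector rotated by five places. The submatrix of each active pair has eigenvalues $1$ and $2.1$. This input therefore supports two asymptotically stable bumps of activity on opposite sides of the ring.

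## 6 Discussion

Our proof of theorem 2 consists of the linearization in equation 2.3, the inequality of lemma 1, and the input in equation 4.1. It needs no interlacing theorem, separating hyperplane, or confinement estimate. It also makes no use of the convergence theorem or of a correspondence between stability and local minima. Theorem 1 is not shortened to the same degree, because we have added the step that establishes convergence to a point.

Copositivity enters theorem 2 only through the fact that a nonzero vector with $Q\le0$ has components of both signs. The assumption cannot simply be dropped. A single neuron with $W=2$ forms a forbidden set, but its only possible stable steady state is $0$, so it is never multiattractive.

Finally, the attractors we obtain are robust. Strictness and positive definiteness persist under small changes of $b$, so the bistability in statement 4 holds on an open set of inputs. As in the theorem of HSS, these inputs may have negative components. We make no claim about networks restricted to excitatory inputs or about nonsymmetric weights.
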